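# The Sketching Complexity of Operator Norm Low Rank Approximation Inside a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

For $A\in\mathbb R^{n\times d_A}$ and $B\in\mathbb R^{n\times d_B}$, let

$$\mathrm{OPT}:=\min_{\operatorname{rank}(X)\le k}\|AX-B\|_2 .$$

The Frobenius norm solution depends on $B$ only through $A^TB$, and its error is at most $\sqrt2\,\mathrm{OPT}$. We ask how many further linear measurements of $B$ are needed to reach error $\alpha\cdot\mathrm{OPT}$ for a constant $\alpha<\sqrt2$. Subspace embeddings use $O(d^2)$, where $d=\min(n,d_B)$.

The answer is a staircase with infinitely many steps. For every integer $q\ge1$, if

$$\sec\frac{\pi}{2q+4}<\alpha<\sec\frac{\pi}{2q+2},$$

then $\Theta_\alpha\big(d_A^{1/q}d^{\,2-1/q}\big)$ measurements are necessary and sufficient. This holds whenever $2k\le d_A\le d/2$ and $d_A$ exceeds a constant depending on $\alpha$. The lower bound applies to arbitrary linear sketches. For $d_A\ll d$, the algorithm reaches any fixed relative error with a subquadratic sketch, although merely estimating OPT requires a quadratic one.

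## 1. Introduction

Suppose that a few features, the columns of $A$, have been selected, and that a much larger matrix $B$ is to be compressed using $k$ linear combinations of them. Measuring the error in the worst direction leads to the problem

$$\min_{\operatorname{rank}(X)\le k}\|AX-B\|_2. \tag{1}$$

When $B$ arrives as a stream of updates or is spread over several machines, one would like to solve (1) from a small linear sketch.

Throughout, $A$ has full column rank and thin SVD $U\Sigma V^T$, and $k\ge1$. The Frobenius norm solution is $(\Sigma V^T)^{-1}[U^TB]_k$, where $[\cdot]_k$ is the truncated SVD. It needs only $A^TB$, and it is a $\sqrt2$-approximation for (1) (Boutsidis, 2011). A rotated form of the example in Gupta et al. shows what $A^TB$ misses. For a unit vector $w\in\mathbb R^2$, take

$$A=\begin{bmatrix}I_2\\0\end{bmatrix},\qquad B=\begin{bmatrix}I_2\\w^T\end{bmatrix},\qquad k=1 .$$

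The choice $X=ww^T$ has error $1$, while any $X$ with columns orthogonal to $w$ has error at least $\sqrt2$. Yet $A^TB=I_2$ for every $w$. The part of $B$ that no solution can change determines which solution is good.

How much must be remembered about that part to obtain a given approximation factor?

**Definition 1.1.** An *$\alpha$-sketch of size $m$* is a randomized algorithm that, knowing $A$ and $k$, chooses $m$ linear functionals on $\mathbb R^{n\times d_B}$. It then receives their values at $B$, together with $A^TB$, and outputs $X$ of rank at most $k$. For every input, $\|AX-B\|_2\le\alpha\cdot\mathrm{OPT}$ must hold with probability at least $2/3$.

Charging for $A^TB$ would add $d_Ad_B$ to the size. When $n\ge d_B$, this changes none of our bounds by more than a constant factor.

## 2. Related work

We use the notation

$$C:=U^TB,\qquad R:=(I-UU^T)B,\qquad \Delta:=R^TR,\qquad d:=\min(n,d_B).$$

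The stable rank of $B$ is $\operatorname{sr}(B)=\|B\|_F^2/\|B\|_2^2$. Eigenvalues are listed in decreasing order.

**Theorem 2.1** (Sou and Rantzer, 2012; see Kacham and Woodruff, 2021, Corollary 5 and Lemma 6). *We have $\mathrm{OPT}=\max(\|R\|_2,\sigma_{k+1}(B))$. For every $t>\mathrm{OPT}^2$,*

$$\lambda_{k+1}\big(C(tI-\Delta)^{-1}C^T\big)<1 .$$

Gupta et al. give two sketching algorithms based on this theorem. One obtains relative error from a subspace embedding with $O((d_A+d_B)/\epsilon^2)$ rows. The other obtains additive error $\epsilon\|B\|_2$ from $O(\max(d_A,\operatorname{sr}(B))/\epsilon^4)$ rows. Kacham and Woodruff (2021) obtain relative error quickly by replacing $(tI-\Delta)^{-1/2}$ with a polynomial in $\Delta$ inside a Krylov method. Their algorithm accesses $B$ repeatedly and adaptively.

Our techniques also draw on work about estimating scalar quantities. Li, Nguyen and Woodruff (2014) estimate even Schatten norms from subquadratic sketches, and Braverman et al. (2018) do so by multiplying independent sketches. Yang (2026) gives near-optimal bounds for sketching Schatten norms. The closest precedent for our upper bound is due to Kong and Valiant (2018). They combine moment estimates with polynomial approximation to estimate the noise level in regression from about $d^{1-\sqrt\epsilon}$ random samples, and prove a corresponding sample lower bound.

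Li and Woodruff (2016) prove that estimating the operator norm within a constant factor needs $\Omega(d^2)$ linear measurements. Taking $A^TB=0$ and $d_A\le d/2$ shows that the same is true of OPT. Our lower bound extends their truncated second moment argument to a spike whose direction is a product of partially observed matrices.

Our main result is the following. Let

$$\rho_q:=\sec\frac{\pi}{2q+4},\qquad q=0,1,2,\dots$$

**Theorem 2.2.** *Let $q\ge1$ and $\rho_q<\alpha<\rho_{q-1}$. There is a constant $d_0=d_0(\alpha)$ such that, whenever $d_0\le d_A\le d/2$ and $k\le d_A/2$, the smallest size of an $\alpha$-sketch is*

$$\Theta_\alpha\big(d_A^{1/q}\,d^{\,2-1/q}\big).$$

| Approximation factor | Order of the optimal size |
|---|---|
| $\alpha\ge\sqrt2$ | $0$ |
| $2/\sqrt3<\alpha<\sqrt2$ | $d_A\,d$ |
| $1.0823\ldots<\alpha<2/\sqrt3$ | $d_A^{1/2}d^{3/2}$ |
| $1.0514\ldots<\alpha<1.0823\ldots$ | $d_A^{1/3}d^{5/3}$ |

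For $\alpha=1+\epsilon$, the exponent of $d$ is $2-(1+o(1))\sqrt{8\epsilon}/\pi$ as $\epsilon\to0$. At an endpoint $\alpha=\rho_q$ with $q\ge1$, we only know that the size lies between the two adjacent steps. The lower bound concerns linear sketches, and makes no claim about nonlinear streaming algorithms.

Section 3 reduces to the case $d_B=O(d)$. Section 4 proves the upper bound, in a stronger form that depends on the stable rank. Section 5 proves the lower bound.

## 3. Subspace Embedding on the Right

Let $P_W$ be the orthogonal projection onto a subspace $W$. If $W$ is the column span of $AX$, then $\|AX-B\|_2\ge\|(I-P_W)B\|_2$. Hence

$$\mathrm{OPT}=\min\big\{\|(I-P_W)B\|_2:\ W\subseteq\operatorname{colspan}(A),\ \dim W\le k\big\}. \tag{2}$$

Once $W$ is known, the solution $X=A^+P_WB$ can be computed from $A^TB$.

Suppose that $n<d_B$. Let $E$ be a scaled Gaussian matrix with $d_B$ rows and $O(n/\epsilon^2)$ columns. With probability $0.99$, we have $\|y^TBE\|_2=(1\pm\epsilon)\|y^TB\|_2$ for all $y$. Replacing $B$ by $BE$ then preserves every cost in (2) within a factor $1\pm\epsilon$. Our algorithm finds a subspace $W$, so we may assume $d_B=O(d/\epsilon^2)$ at the price of a factor $(1+\epsilon)/(1-\epsilon)$.

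## 4. Chained Matrix Products

Fix $q\ge1$ and put $s=\rho_q^2\le4/3$. Implicit constants in this section depend only on $q$.

A small sketch cannot approximate $\Delta$ in operator norm, but it can approximate the first few powers of $\Delta$ compressed to the row space of $C$. We therefore replace the inverse in Theorem 2.1 by a polynomial of degree $q$. The next lemma is the source of the constants $\rho_q$.

**Lemma 4.1.** *There is a polynomial $f(x)=\sum_{j=0}^qf_jx^j$ such that*

$$\frac1{s-x}\le f(x)\le\frac1{1-x}\quad(0\le x<1),\qquad\qquad f(x)\ge\frac1{s-1}\quad(x\ge1).$$

*Proof.* Let $T_{q+2}$ be the Chebyshev polynomial and set $h(x)=T_{q+2}(\sqrt{x/s})^2$, a polynomial of degree $q+2$ in $x$. The largest root of $T_{q+2}$ is $1/\sqrt s$. So all roots of $h$ lie in $[0,1]$, and $1$ is a double root. Also $h(s)=1$, and $0\le h\le1$ on $[0,1]$. Define

$$\omega(x)=\frac{(s-1)h(x)}{x-1},\qquad f(x)=\frac{1-\omega(x)}{s-x}.$$

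Since $\omega$ is a polynomial with $\omega(s)=1$, the function $f$ is a polynomial of degree $q$. On $[0,1)$,

$$f(x)=\frac{1-h(x)}{s-x}+\frac{h(x)}{1-x},$$

which is a convex combination of the two claimed bounds.

The polynomial $\omega$ has positive leading coefficient and all its roots in $[0,1]$, so it is convex on $[1,\infty)$. As $f(x)$ is the slope of its chord between $x$ and $s$, we get $f(x)\ge f(1)=1/(s-1)$ for $x\ge1$. ∎

For example, $q=1$ gives $s=4/3$ and $f(x)=(3+9x)/4$.

We would like to evaluate $f$ at $\Delta/\mathrm{OPT}^2$, but OPT cannot be estimated from our sketch. Algorithm 1 searches upward for a scale $t$ that passes a test. It may stop far below $\mathrm{OPT}^2$, and we will show that this does no harm.

> **Algorithm 1** Chained Low Rank Approximation
>
> **Require:** $A$, $k$, $\epsilon\in(0,1)$, $C=U^TB$, and $S_i\in\mathbb R^{r\times n}$ together with $S_iB$ for $i=1,\dots,q$
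>
> 1. If $\operatorname{rank}(C)\le k$, let $P$ project onto $\operatorname{colspan}(C)$ and go to step 7.
> 2. Compute $S_iR=S_iB-(S_iU)C$. Write $\Delta_i=(S_iR)^T(S_iR)$.
> 3. Let the columns of $Q$ be an orthonormal basis of the row space of $C$. Set $F=CQ$.
> 4. Set $M_0=I$. For $1\le j\le q$, let $M_j$ be the symmetric part of $Q^T\Delta_j\cdots\Delta_1Q$. Write $\widehat H(t)=\sum_{j=0}^qf_jt^{-j}M_j$.
> 5. Starting from $t=\sigma_{k+1}(C)^2$, multiply $t$ by $1+\epsilon$ until
> $$\widehat H(t)\succeq I/2\quad\text{and}\quad\lambda_{k+1}\big(F\widehat H(t)F^T\big)\le(1+\epsilon)t.$$
> 6. Let $P$ project onto the top $k$ eigenvectors of $F\widehat H(t)F^T$.
> 7. Return $\widehat X=(\Sigma V^T)^{-1}PC$, which corresponds to $W=\operatorname{colspan}(UP)$.

**Lemma 4.2.** *There is a constant $c_q>0$ with the following property. If $t_*\ge\mathrm{OPT}^2$ and*

$$\|M_j-Q^T\Delta^jQ\|_2\le c_q\,\epsilon\,t_*^j\qquad(1\le j\le q), \tag{3}$$

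*then $\|A\widehat X-B\|_2\le(1+\epsilon)^{3/2}\rho_q\sqrt{t_*}$.*

We postpone the proof to the end of the section and first show how to satisfy (3).

**Theorem 4.3.** *Let $t_*\ge\mathrm{OPT}^2$ be positive and let $\tau\ge\operatorname{tr}(\Delta^2)/t_*^2$. Let $S_1,\dots,S_q$ have independent $N(0,1/r)$ entries. For a suitable*

$$r=O\Big(d_A/\epsilon^2+(d_A/\epsilon^2)^{1/q}\,\tau^{1-1/q}\Big),$$

*Algorithm 1 returns, with probability at least $0.9$, a matrix $\widehat X$ with*

$$\|A\widehat X-B\|_2\le(1+\epsilon)^{3/2}\rho_q\sqrt{t_*}.$$

*Proof.* Rescale so that $t_*=1$. Then $\|R\|_2\le1$ and $\|RR^T\|_F^2\le\tau$.

For a fixed unit vector $y$, rotation invariance gives

$$S_i^TS_iy=\chi^2y+\chi g/\sqrt r,$$

where $\chi=\|S_iy\|_2$ and $g$ is an independent standard Gaussian vector in $y^\perp$. Let $1\le\ell\le r$ and fix $u$ with $\|u\|_2\le1$. By Gaussian concentration, outside an event of probability $O(e^{-\ell})$,

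$$|\chi^2-1|\lesssim\sqrt{\ell/r},\qquad|u^Tg|\lesssim\sqrt\ell,\qquad\|RR^Tg\|_2\lesssim\sqrt\tau+\sqrt\ell .$$

Fix $j\le q$ and unit vectors $a,b$ in the row space of $C$. Put $b_0=b$ and $b_i=\Delta_ib_{i-1}$. For $i\le j$, condition on $S_1,\dots,S_{i-1}$, and apply these bounds with $y$ parallel to $Rb_{i-1}$ and $u=R\Delta^{j-i}a$. This gives

$$\|Rb_i\|_2\lesssim\big(1+\sqrt{\tau/r}\big)\|Rb_{i-1}\|_2,\qquad
|a^T\Delta^{j-i}(\Delta_i-\Delta)b_{i-1}|\lesssim\sqrt{\ell/r}\,\|Rb_{i-1}\|_2 .$$

Since $b_j-\Delta^jb=\sum_{i=1}^j\Delta^{j-i}(\Delta_i-\Delta)b_{i-1}$, it follows that

$$|a^T(\Delta_j\cdots\Delta_1-\Delta^j)b|\lesssim\sqrt{\ell/r}\,\big(1+\sqrt{\tau/r}\big)^{q-1}.$$

Let $\ell$ be a large multiple of $d_A$. Take a union bound over $j$ and over $a,b$ in a $1/4$-net of size at most $9^{d_A}$. With probability $0.9$, the left side of (3) is

$$O\Big(\sqrt{d_A/r}+\sqrt{d_A\tau^{q-1}/r^q}\Big)$$

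for every $j$. Our choice of $r$ makes this at most $c_q\epsilon$, so Lemma 4.2 applies. ∎

**The upper bound in Theorem 2.2.** If $\mathrm{OPT}=0$, step 1 gives an exact solution. Otherwise take $t_*=\mathrm{OPT}^2$ and $\tau=d$, which is allowed since $\operatorname{rank}(\Delta)\le d$. Choose $\epsilon$ with $(1+\epsilon)^{5/2}\rho_q/(1-\epsilon)\le\alpha$. After the reduction of Section 3, the matrices $S_iB$ have $O_\alpha(rd)=O_\alpha(d_A^{1/q}d^{2-1/q})$ entries in total.

**Sketching below the stable rank.** For relative error one may also take $\tau=\operatorname{sr}(R)$. For additive error, take $\sqrt{t_*}=\max(\mathrm{OPT},\epsilon\|B\|_2)$, $\tau=\operatorname{sr}(B)/\epsilon^2$ and $q=\lceil\epsilon^{-1/2}\rceil$. This gives error $\mathrm{OPT}+O(\epsilon)\|B\|_2$ from $A^TB$ and

$$O_\epsilon\big(d_A+d_A^{1/q}\operatorname{sr}(B)^{1-1/q}\big)$$

further rows. Keeping $A^TB$ exactly thus makes the dependence on $\operatorname{sr}(B)$ in Gupta et al. sublinear.

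*Proof of Lemma 4.2.* Write $P_\perp=I-P$, so that

$$\|A\widehat X-B\|_2^2=\|\Delta+C^TP_\perp C\|_2. \tag{4}$$

If step 1 applies, this equals $\|\Delta\|_2\le t_*$. Assume that it does not.

Let $\kappa=(s-1)/4$ and $c_q=\big(4\sum_j|f_j|\kappa^{-j}\big)^{-1}$. Put $H(t)=Q^Tf(\Delta/t)Q$, and note that $FH(t)F^T=Cf(\Delta/t)C^T$. Lemma 4.1 gives $H(t)\succeq I/s\succeq\frac34I$. For $t\ge\kappa t_*$, assumption (3) gives $\|\widehat H(t)-H(t)\|_2\le\epsilon/4$, and therefore

$$\widehat H(t)\succeq I/2,\qquad(1+\epsilon)^{-1}H(t)\preceq\widehat H(t)\preceq(1+\epsilon)H(t). \tag{5}$$

If $t>t_*$, then $f(\Delta/t)\preceq t(tI-\Delta)^{-1}$. By (5) and Theorem 2.1, such a $t$ passes the test in step 5. The search starts at $\sigma_{k+1}(C)^2\le\mathrm{OPT}^2$, so it stops at some $t\le t':=(1+\epsilon)t_*$. For this $t$,

$$\|P_\perp F\widehat H(t)F^TP_\perp\|_2\le(1+\epsilon)t. \tag{6}$$

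Suppose first that $t<\kappa t_*$. The test guarantees $\widehat H(t)\succeq I/2$, so (6) gives $\|P_\perp C\|_2^2\le4t\le(s-1)t_*$. Then (4) is at most $st_*$.

Now suppose that $t\ge\kappa t_*$. For $0\le x\le t'$ we have

$$\frac{f(x/t)}t\ge\frac1{st'-x}.$$

Indeed, by Lemma 4.1 the left side is at least $1/(st-x)$ if $x<t$, and at least $1/((s-1)t)$ otherwise. Together with (5) and (6), this yields

$$\|P_\perp C(st'I-\Delta)^{-1/2}\|_2^2\le(1+\epsilon)^2 .$$

Equivalently, $C^TP_\perp C\preceq(1+\epsilon)^2(st'I-\Delta)$. So (4) is at most $(1+\epsilon)^2st'=(1+\epsilon)^3st_*$. ∎

## 5. Hidden Paths

**Theorem 5.1.** *Let $q\ge1$ and $1\le\alpha<\rho_{q-1}$. There are constants $c,d_0>0$, depending only on $q$ and $\alpha$, such that every $\alpha$-sketch has size at least $c\,d_A^{1/q}d^{2-1/q}$ whenever $d_0\le d_A\le d/2$ and $k\le d_A/2$.*

The hard matrix is close to a direct sum of weighted paths, written in unknown bases. Many paths start in the column span of $A$, and one of them is an edge longer than the others. A good solution must locate the start of that path.

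### 5.1. The hard distribution

Consider the path on the vertices $0,\dots,q+1$ in which the edge $\{j-1,j\}$ has weight $a_j$, where

$$a_1=a_{q+1}=1/\sqrt2,\qquad a_2=\dots=a_q=1/2 .$$

Its adjacency matrix has the positive eigenvector $(1/\sqrt2,1,\dots,1,1/\sqrt2)$ with eigenvalue $1$, so its norm is $1$. Let $\phi=\pi/(2q+2)$. After the last vertex is deleted, $(1/\sqrt2,\cos\phi,\dots,\cos q\phi)$ is a positive eigenvector with eigenvalue $\cos\phi$. By symmetry, every proper subpath has norm at most $\cos\phi=1/\rho_{q-1}$.

Set $\gamma=(1-\alpha\cos\phi)/3>0$. Let $\eta>0$ be small in terms of $q$ and $\gamma$, and define

$$K=\lceil\eta^{-2}\rceil,\qquad D=\Big\lfloor\frac d{2(q+1)K^q}\Big\rfloor,\qquad n_0=\Big\lfloor\min\Big(\frac{d_A}2,\frac DK\Big)\Big\rfloor,$$

and $n_j=K^{j-1}D$ for $1\le j\le q+1$. Thus $D=\Theta(d)$ and $n_0=\Theta(d_A)$.

Let $w$ be a uniformly random unit vector in $\mathbb R^{n_0}$. Independently, let $z\in\mathbb R^{n_{q+1}}$ and $G_j\in\mathbb R^{n_j\times n_{j-1}}$, for $1\le j\le q+1$, have independent standard Gaussian entries. Put $x_0=w$ and

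$$x_j=\frac{G_jx_{j-1}}{\sqrt{n_j}},\qquad B_j=\frac{a_jG_j}{\sqrt{n_j}}\quad(1\le j\le q),\qquad B_{q+1}=\frac{\eta G_{q+1}+a_{q+1}zx_q^T}{\sqrt{n_{q+1}}}.$$

Let $A$ consist of the first $d_A$ columns of $I_n$. For $0\le j\le q+1$, reserve disjoint *layers* of $n_j$ indices, which are rows for even $j$ and columns for odd $j$. Layer $0$ lies among the first $d_A$ rows, and the other even layers lie outside them. The block of $B$ between layers $j-1$ and $j$ is $B_j$ for even $j$ and $B_j^T$ for odd $j$.

Finally, place $\sqrt k\,I_{k-1}$ on unused columns and on unused rows among the first $d_A$, which we call the *padding rows*. All other entries are zero. The blocks fit because $\sum_{j\ge1}n_j\le d/2$ and $2k\le d_A\le d/2$.

**Lemma 5.2.** *For small enough $\eta$ and large enough $d_0$, the following holds with probability at least $0.99$. Let $X$ be any $\alpha$-approximate solution, let $W=\operatorname{colspan}(AX)$, and let $\Xi$ be the principal block of $P_W$ on layer $0$. Then $\|\Xi\|_F\le2$ and $w^T\Xi w\ge\gamma^2$.*

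**Lemma 5.3.** *There is a constant $c'>0$, depending on $q$ and $\eta$, such that the following holds for large enough $n_0$. Fix $m\le c'n_0^{1/q}D^{2-1/q}$ linear functionals. Let $\Xi$ be any positive semidefinite matrix with $\|\Xi\|_F\le2$ that is computed from $A^TB$ and their values at $B$. Then*

$$\Pr[w^T\Xi w\ge\gamma^2]\le0.01+\frac4{\gamma^2\sqrt{n_0}} .$$

*Proof of Theorem 5.1.* Suppose that an $\alpha$-sketch has size at most $c'n_0^{1/q}D^{2-1/q}$. Fix its randomness so that it succeeds with probability at least $2/3$ on our distribution. Form $\Xi$ from its output, and replace $\Xi$ by zero if $\|\Xi\|_F>2$. By Lemma 5.2, $w^T\Xi w\ge\gamma^2$ with probability at least $0.65$. For large $d_0$ this contradicts Lemma 5.3. ∎

*Proof of Lemma 5.2.* We have $\sqrt{n_{j-1}/n_j}\le\eta$. By the standard Gaussian singular value bounds (Vershynin, 2012, Corollary 5.35), with probability $0.99$ all singular values of all the $G_j/\sqrt{n_j}$ lie in $1\pm2\eta$, as does $\|z\|_2/\sqrt{n_{q+1}}$. Assume this event.

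For $1\le j\le q$, let $O_j$ be the isometric polar factor of $G_j$. Set $u_0=w$, $u_j=O_ju_{j-1}$ and $u_{q+1}=z/\|z\|_2$. Form $\widetilde B$ from $B$ by replacing $B_j$ with $a_jO_j$ for $j\le q$, and $B_{q+1}$ with $a_{q+1}u_{q+1}u_q^T$. Then $\|B-\widetilde B\|_2=O_q(\eta)$, and we choose $\eta$ so that this is at most $\gamma/2$.

Choose an orthonormal basis of layer $0$ that contains $w$. For $j=1,\dots,q$, map the basis of layer $j-1$ by $O_j$ and extend it to an orthonormal basis of layer $j$. In the last layer, extend $u_{q+1}$. In these bases, apart from the padding block, $\widetilde B$ is the bipartite adjacency matrix of a disjoint union of paths. One is the full path $u_0,\dots,u_{q+1}$, and all the others are copies of proper subpaths.

Projecting out $w$ and the padding rows leaves only proper subpaths. Hence $\mathrm{OPT}\le\cos\phi+\gamma/2$. Since $\alpha<2$,

$$\|(I-P_W)B\|_2\le\alpha\cdot\mathrm{OPT}\le1-2\gamma. \tag{7}$$

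The full path gives a unit left singular vector $u\in\operatorname{span}(u_0,u_2,\dots)$ of $\widetilde B$ with singular value $1$. The vectors $u_2,u_4,\dots$ are orthogonal to $W$, so $\|P_Wu\|_2\le\|P_Ww\|_2$. The left side of (7) is therefore at least $1-\|P_Ww\|_2-\gamma/2$. This gives $w^T\Xi w=\|P_Ww\|_2^2\ge\gamma^2$.

For each padding row $i$, (7) gives $\|(I-P_W)e_i\|_2^2\le1/k$. Thus

$$\|\Xi\|_F\le\operatorname{tr}\Xi\le k-(k-1)(1-1/k)\le2. \qquad\blacksquare$$

### 5.2. Two inputs with the same measurements

Implicit constants now depend only on $q$ and $\eta$. For $2\le j\le q+1$, restrict the $m$ functionals to the block containing $B_j$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{n_j\times n_{j-1}}$ onto the span of these restrictions, so that $\operatorname{rank}\Pi_j\le m$. Let $\Pi_1$ be the identity. Everything the algorithm sees is a function of

$$\mathcal G=(\Pi_1G_1,\dots,\Pi_qG_q)\qquad\text{and}\qquad y=\Pi_{q+1}G_{q+1}+\theta\mu,$$

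where $\mu=\Pi_{q+1}(zx_q^T)$ and $\theta=a_{q+1}/\eta$.

Let $(w',z',G_1',\dots,G_q')$ be a conditionally independent copy of $(w,z,G_1,\dots,G_q)$ given $\mathcal G$. Define $x_j'$ and $\mu'$ from it. The vectors $w,w',z,z'$ and the pairs $(G_j,G_j')$ are mutually independent. Each pair is jointly Gaussian, with the same component in the range of $\Pi_j$ and independent components in its kernel. The quantity to control is

$$Y:=\langle\mu,\mu'\rangle .$$

**Lemma 5.4.** *If $m\le\delta D^2$ with $\delta\le1$, then for $2\le p\le\delta D$,*

$$\|Y\|_{L^p}\lesssim p\Big(\sqrt\delta+\sqrt{\delta^qD/n_0}\Big).$$

*Proof.* Write $|Z|_p=\sqrt p\,\|Z\|_F+p\|Z\|_2$. We use three standard facts about standard Gaussian vectors $g,g'$, valid for $p\ge2$.

* **(G1)** $\big\|\|Zg\|_2\big\|_{L^p}\lesssim\|Z\|_F+\sqrt p\,\|Z\|_2$.
* **(G2)** If $g,g'$ are jointly Gaussian, then $\|g^TZg'-\mathbb E\,g^TZg'\|_{L^p}\lesssim|Z|_p$.
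* **(G3)** If $g,g'$ are independent, then $|Z|_p\lesssim\|g^TZg'\|_{L^p}$.

Fact (G1) is Gaussian concentration. The other two are the moment estimates for Gaussian chaos of order two (see Latała, 2006). For (G2), write $g$ and $g'$ as contractions of one standard Gaussian vector. By (G1) and independence, $\big\|\|x_j\|_2\big\|_{L^{2p}}\lesssim1$ for $p\le D$.

*The transfer maps.* Let $\{L_i\}$ be an orthonormal basis of the range of $\Pi_j$, and put $\Phi_j(Z)=\sum_iL_iZL_i^T$. For fixed vectors,

$$\mathbb E\,(G_jx)(G_j'x')^T=\Phi_j(xx'^T),\qquad v^T\Phi_j(xx'^T)v'=\langle\Pi_j(vx^T),v'x'^T\rangle. \tag{8}$$

For $j\ge2$, both $\Psi=\Phi_j$ and its adjoint $\Psi=\Phi_j^*$ satisfy

$$\|\Psi(Z)\|_F\le\sqrt\delta\,D\,\|Z\|_F,\qquad\|\Psi(Z)\|_2\le\|Z\|_*\lesssim\sqrt D\,\|Z\|_F, \tag{9}$$

where $\|\cdot\|_*$ is the nuclear norm. The first bound holds because $\|\sum_iL_i\otimes L_i\|_F^2=\operatorname{rank}\Pi_j$. The second follows from (8) when $Z$ has rank one, and then from the SVD in general.

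Define $Z_q=\Phi_{q+1}^*(zz'^T)$, $Z_{j-1}=\Phi_j^*(Z_j)/n_j$ and $Y_j=x_j^TZ_jx_j'$. Reveal $z,z',w,w'$ first, and then the pairs $(G_j,G_j')$ in order. By (8), the sequence $Y_0,\dots,Y_q$ is a martingale with $Y_q=Y$.

*The increments.* Apply (G2) conditionally at step $j$. It bounds the conditional $L^p$ norm of $Y_j-Y_{j-1}$ by a constant times $\|x_{j-1}\|_2\|x_{j-1}'\|_2|Z_j|_p/n_j$. Since $Z_j$ depends only on $z,z'$, we obtain

$$\|Y_j-Y_{j-1}\|_{L^p}\lesssim D^{-1}\big\||Z_j|_p\big\|_{L^p}.$$

For $2\le j\le q$, (9) gives

$$|Z_{j-1}|_p\lesssim\big(\sqrt{p\delta}+p/\sqrt D\big)\|Z_j\|_F\lesssim|Z_j|_p .$$

So it suffices to bound $|Z_q|_p$. Take fresh independent standard Gaussian vectors $g,g'\in\mathbb R^{n_q}$. Then $g^TZ_qg'=z^T\,\Pi_{q+1}(z'g'^T)\,g$. Applying (G3) in $g,g'$ and then (G2) in $z,g$ gives

$$\big\||Z_q|_p\big\|_{L^p}\lesssim p\,\big\|\|\Pi_{q+1}(z'g'^T)\|_F\big\|_{L^p}.$$

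For fixed $g'$, the linear map $z'\mapsto\Pi_{q+1}(z'g'^T)$ has operator norm at most $\|g'\|_2$. Its Frobenius norm is $\|J^{1/2}g'\|_2$, where $J=\Phi_{q+1}^*(I)$. Here $\operatorname{tr}J\le\delta D^2$, and $\|J\|_2\lesssim D$ by (9). Applying (G1) first in $z'$ and then in $g'$ gives

$$\big\|\|\Pi_{q+1}(z'g'^T)\|_F\big\|_{L^p}\lesssim\sqrt\delta\,D+\sqrt{pD}\lesssim\sqrt\delta\,D .$$

Summing the increments, we get $\|Y-Y_0\|_{L^p}\lesssim p\sqrt\delta$.

*The initial term.* Since $\Pi_1$ is the identity, $\Phi_1(Z)=\operatorname{tr}(Z)I$. Hence $Y_0=\langle w,w'\rangle\,z^TMz'$, where

$$\Gamma_1=I/D,\qquad\Gamma_j=\Phi_j(\Gamma_{j-1})/n_j,\qquad M=\Phi_{q+1}(\Gamma_q).$$

By (9), each of the $q-1$ intermediate layers shrinks the Frobenius norm by a factor $\sqrt\delta$, so $\|\Gamma_q\|_F\le\sqrt{\delta^{q-1}/D}$. A last application of (9) gives

$$\|M\|_F\le\sqrt{\delta^qD},\qquad\|M\|_2\lesssim\sqrt{\delta^{q-1}} .$$

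As $p\le\delta D$, we conclude that $|M|_p\lesssim\sqrt{p\,\delta^qD}$. Concentration on the sphere gives $\|\langle w,w'\rangle\|_{L^p}\lesssim\sqrt{p/n_0}$. By (G2) and independence, $\|Y_0\|_{L^p}\lesssim p\sqrt{\delta^qD/n_0}$. ∎

It remains to pass from a second moment bound to the impossibility of recovery. This step follows an idea of Banks et al. (2018).

*Proof of Lemma 5.3.* For a small constant $c_1\le1$, take $\delta=c_1(n_0/D)^{1/q}$ and $c'=c_1^2$. Then $m\le c_1\delta D^2$, and $\delta D\ge c_1n_0\ge2$ once $n_0$ is large.

Since $\mathbb E\,x_qx_q^T=I/n_q$, we have $\mathbb E\|\mu\|_F^2\le m/D$. So the event $\mathcal E=\{\|\mu\|_F^2\le100m/D\}$ has probability at least $0.99$. Let $\mathcal E'$ be the same event for $\mu'$, and let $\bar Y=Y\mathbf 1_{\mathcal E\cap\mathcal E'}$.

For $1\le p\le\delta D$, Lemma 5.4 gives $\|\bar Y\|_{L^p}\lesssim p\sqrt{c_1}$, using $p=2$ to cover smaller $p$. For $p>\delta D$, we have the pointwise bound $|\bar Y|\le100m/D\le100c_1p$. We can therefore fix $c_1$ so that $\|\bar Y\|_{L^p}\le p/(4e\theta^2)$ for all $p\ge1$. Expanding the exponential and using $p!\ge(p/e)^p$,

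$$\mathbb E\,e^{2\theta^2\bar Y}\le\sum_{p\ge0}2^{-p}=2. \tag{10}$$

Let $y_0$ be a standard Gaussian vector in the range of $\Pi_{q+1}$, independent of everything else. Put

$$\Lambda=\mathbf 1_{\mathcal E}\exp\big(\theta\langle y_0,\mu\rangle-\theta^2\|\mu\|_F^2/2\big),$$

and define $\Lambda'$ in the same way from $\mu'$ and the same $y_0$. Then $\mathbb E_{y_0}\Lambda\Lambda'=\mathbf 1_{\mathcal E\cap\mathcal E'}e^{\theta^2Y}\le e^{\theta^2\bar Y}$. A Gaussian change of measure, followed by two applications of Cauchy–Schwarz, gives

$$\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal E}\,w^T\Xi(\mathcal G,y)w\big]
&=\mathbb E\big\langle\Xi(\mathcal G,y_0),\ \mathbb E[\Lambda ww^T\mid\mathcal G,y_0]\big\rangle\\
&\le2\big(\mathbb E[\langle w,w'\rangle^2\Lambda\Lambda']\big)^{1/2}\\
&\le2\big(\mathbb E\langle w,w'\rangle^4\big)^{1/4}\big(\mathbb E\,e^{2\theta^2\bar Y}\big)^{1/4}.
\end{aligned}$$

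By (10) and $\mathbb E\langle w,w'\rangle^4\le3/n_0^2$, this is at most $4/\sqrt{n_0}$. Markov's inequality and $\Pr[\mathcal E]\ge0.99$ complete the proof. ∎

## References

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 2018.

C. Boutsidis. *Topics in Matrix Sampling Algorithms*. PhD thesis, 2011.

V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, and L. F. Yang. Matrix norms in data streams: faster, multi-pass and row-order. In *ICML*, 2018.

C. Gupta, P. Kacham, and D. P. Woodruff. Fast operator norm low rank approximation inside a subspace. Manuscript.

P. Kacham and D. P. Woodruff. Reduced-rank regression with operator norm error. In *COLT*, 2021. arXiv:2011.04564.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018. arXiv:1805.01626.

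R. Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34(6):2315–2331, 2006.

Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX/RANDOM*, 2016. arXiv:2202.09797.

K. C. Sou and A. Rantzer. On generalized matrix approximation problem in the spectral norm. *Linear Algebra and its Applications*, 436(7):2331–2341, 2012.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pages 210–268. Cambridge University Press, 2012.

L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.
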